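\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\title{Exact Analysis of Coordinate-wise Optimization Algorithms via Univariate Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Performance estimation gives exact worst-case bounds for first-order methods that can be described by inner products. This leaves out methods such as Adam, as well as non-Euclidean norms. The sum-of-squares (SOS) hierarchy of Tan, Varvitsiotis and Tan has no such restriction, but beyond its first level a certificate applies to only one dimension. We identify certificates of arbitrary degree that involve a single coordinate and are valid in every dimension. They give semidefinite programs, of size independent of the dimension, whose values converge to the exact $N$-step worst case over smooth convex functions in all dimensions, with errors averaged over the coordinates. This holds for coordinate-wise methods with semi-algebraic updates of at most linear growth, under a strict feasibility condition that Adam satisfies.

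We derive two results on algorithm design. First, for smooth convex functions and the usual Euclidean criteria, any such dimension-free guarantee of a deterministic coordinate-wise method is also achieved, with the same constant, by a linear fixed-step method. Second, for every $1<p<\infty$ and every number of oracle calls, we determine the exact high-dimensional minimax error of Lipschitz convex optimization in $\ell_p$, and we give a coordinate-wise method that attains it.
\end{abstract}

\section{Introduction}
Large-scale machine learning relies on first-order algorithms, and many of the most popular ones are not linear in the gradients. Adam \cite{adam}, AdaGrad \cite{adagrad} and sign descent pass each coordinate of the gradient through a nonlinear rule. So does mirror descent with the mirror map $\|\bx\|_p^p$. For linear methods, the worst case after $N$ steps can be computed exactly by semidefinite programming (SDP) \cite{DT14,THG}. That technique records only inner products, which do not determine the iterates of the methods above.

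Sum-of-squares optimization works directly with coordinates. Tan, Varvitsiotis and Tan \cite{TVT} used it to build a hierarchy of SDPs that certify convergence rates. They proved that a degree-1 certificate for functions of one variable can be lifted to any number of variables. They left open whether higher-degree certificates can be lifted, and for that reason used only the first level. In this work we give a lifting theorem for all degrees and show that the certificates it covers suffice to determine the exact worst case.

To explain the idea, let $\F_{\mu,L}(\R^n)$ be the class of $L$-smooth, $\mu$-strongly convex functions, where $0\le\mu<L$. Write $\bg_k=\nabla f(\bx_k)$, let $\bx_*$ be a minimizer, and let $x_k(\ell)$ be the $\ell$th coordinate of $\bx_k$. A \emph{coordinate-wise method} has the form
\begin{equation}\label{eq:method}
\bx_0=0,\qquad x_k(\ell)=\psi_k\big(g_0(\ell),\dots,g_{k-1}(\ell)\big),\quad \ell\in[n]=\{1,\dots,n\},
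\end{equation}
where the functions $\psi_k$ depend on neither $\ell$ nor $n$. Such a method typically moves every coordinate by an amount independent of $n$, so we measure errors per coordinate:
\begin{equation}\label{eq:worst}
t_*=\sup\Big\{\frac{f(\bx_N)-f(\bx_*)}{n}:\ n\ge1,\ f\in\F_{\mu,L}(\R^n),\ \|\bx_*\|^2\le nR^2\Big\}.
\end{equation}
The function $f$ is not assumed to be separable. However, each condition that $f$ imposes on the iterates is a sum over coordinates, $\sum_\ell h_i(z_\ell)\ge0$, where $z_\ell$ is the history of coordinate~$\ell$. The final error is also such a sum, $\sum_\ell P(z_\ell)$. Hence $t_*\le t$ whenever there are constants $\sigma_i\ge0$ with
\begin{equation}\label{eq:intro}
t-P(z)-\sum_i\sigma_ih_i(z)\ge0
\end{equation}
for every history $z$ that the rules $\psi_k$ produce from an arbitrary input sequence. We show that the converse holds under a mild condition, and that \eqref{eq:intro} can be certified by SOS programs in which $n$ does not appear.

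\subsection{Related Work}
\paragraph{Performance Estimation.}
The performance estimation problem (PEP) was introduced by Drori and Teboulle \cite{DT14} and made exact by Taylor, Hendrickx and Glineur \cite{THG}. Methods with adaptive scalar step sizes lead to nonconvex problems in the Gram matrix \cite{NCG}. For Bregman methods, an exact SDP is known when the mirror map is also chosen adversarially \cite{DTAB}, and Dragomir \cite{Dragomir} gave a convex formulation for the entropy. We are not aware of an exact formulation for general coordinate-wise methods.

\paragraph{Certificates in Every Dimension.}
Levin and Chandrasekaran \cite{LC} bound polynomial problems in all dimensions at once by means of de Finetti theorems, and Klep, Magron and Vol\v{c}i\v{c} \cite{KMV} give SOS certificates for inequalities between moments. The convexity behind our converse is classical. It underlies the small duality gap of separable programs \cite{AE} and the lossless S-procedure \cite{MT}. Our passage to polynomial multipliers follows the argument used for parameter-dependent matrix inequalities \cite{Bliman}.

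\paragraph{Optimal Methods.}
In Euclidean space, exact minimax errors are known for Lipschitz convex functions \cite{DT16} and for the objective accuracy of smooth convex functions \cite{KF,Drori}. In $\ell_p$, the minimax error for Lipschitz functions has order $N^{-1/\max\{2,p\}}$ \cite{NY,BGP}. To our knowledge, its exact value was not known for $1<p<\infty$, $p\ne2$. The link between mirror descent and martingale inequalities that we use comes from online learning \cite{SST,FRS}, and related sharp martingale constants appear in \cite{Rio,Pinelis}.

\subsection{Summary of Results}
A univariate certificate of degree 2 need not lift (Section~\ref{sec:lifting}). It does lift, whatever its degree, if the multipliers of the constraints that couple the coordinates depend only on variables shared by all coordinates. These certificates give our three main results.

\medskip
\noindent\emph{A convergent dimension-free hierarchy} (Theorems~\ref{thm:lifting} and~\ref{thm:hierarchy}, Corollary~\ref{cor:exact}). There are SDPs, independent of $n$, whose values satisfy
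\[
t_d\downarrow t_*\qquad\text{as }d\to\infty.
\]
This holds for \eqref{eq:worst} when the $\psi_k$ are semi-algebraic and of at most linear growth, and a strict feasibility condition is met. Adam, AdaGrad and sign descent are covered. The same construction converges to the exact one-step contraction factors of the line search methods of \cite{TVT}, for $\mu>0$ and the parameter ranges considered there.

\medskip
\noindent\emph{Coordinate-wise nonlinearity does not help in Euclidean geometry} (Theorem~\ref{thm:linear}). Measure the initial and final errors by objective accuracy, squared distance or squared gradient norm, averaged over the coordinates. Any bound that a method \eqref{eq:method} satisfies on $\F_{\mu,L}$ in all dimensions is satisfied by a linear fixed-step method with the same number of steps, and then has a degree-1 certificate. The functions $\psi_k$ are arbitrary, and the gradients may carry relative noise. No knowledge of the optimal rate is needed.

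\medskip
\noindent\emph{The exact complexity of Lipschitz convex optimization in $\ell_p$} (Theorem~\ref{thm:lp}). Let $1<p<\infty$, let $f$ be convex and $G$-Lipschitz for $\|\cdot\|_p$, and let $\|\bx_*\|_p\le R$. As $n\to\infty$, the minimax error of deterministic or randomized algorithms with $N$ subgradient calls tends to
\[
GR/s_N,\qquad s_0=1,\quad s_k=T(s_{k-1}),
\]
where $T$ is the scalar map \eqref{eq:T}. A coordinate-wise method attains this bound in every dimension. If $q=p/(p-1)$ is an even integer, its proof is an SOS certificate of degree $q/2$.

\paragraph{Paper Organization.}
Section~\ref{sec:approach} sets up the problems we study and proves the lifting and convergence theorems. Section~\ref{sec:design} contains the two results on algorithm design. Section~\ref{sec:conc} discusses limitations and open questions.

\section{Description of the Approach}\label{sec:approach}
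\subsection{Background on Sum-of-Squares}
A polynomial is an \emph{SOS} if it is a sum of squares of polynomials. As in \cite{TVT}, a certificate has \emph{degree $d$} if all its terms have degree at most $2d$, and \emph{univariate} refers to $n=1$.

\begin{theorem}[Putinar \cite{Putinar}]\label{thm:putinar}
Let $K=\{w:b_1(w)\ge0,\dots,b_r(w)\ge0\}$, where the $b_j$ are polynomials and one of them is $M-\|w\|^2$ for a constant $M$. Every polynomial that is strictly positive on $K$ equals $\pi_0+\sum_j\pi_jb_j$ for some SOS polynomials $\pi_0,\dots,\pi_r$.
\end{theorem}

We call such a set $K$ \emph{basic}. Every compact semi-algebraic set is a finite union of basic sets \cite[Theorem~2.7.2]{BCR}. It is therefore the projection of a single basic set: add variables $\theta_j\in\{0,1\}$ with $\sum_j\theta_j=1$, multiply the inequalities of the $j$th piece by $\theta_j$, and add a redundant ball constraint.

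\subsection{Algorithm Analysis as a Separable Problem}
A \emph{separable problem} consists of a set $Z$ of pairs $(y,z)$ and real functions $P,D,h_1,\dots,h_m$ on $Z$. The vector $z$ records what happens in one coordinate. The vector $y$ holds the \emph{shared variables}, such as a step size, and may be absent.

A \emph{run} in dimension $n$ is a tuple $(y,z_1,\dots,z_n)$ with $(y,z_\ell)\in Z$ for all $\ell$ and
\begin{equation}\label{eq:run}
\sum_{\ell=1}^nh_i(y,z_\ell)\ge0,\qquad i\in[m].
\end{equation}
The run is \emph{strict} if all these inequalities are strict. A rate $t$ is \emph{valid} if
\begin{equation}\label{eq:valid}
\sum_{\ell=1}^nP(y,z_\ell)\le t\sum_{\ell=1}^nD(y,z_\ell)
\end{equation}
for every run in every dimension. We write $t_*$ for the infimum of the valid rates.

\subsection{Function Classes and Algorithms}\label{sec:choices}
\paragraph{Smooth strongly convex functions.}
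For scalars $x_i,g_i,\varphi_i$, put
\begin{equation}\label{eq:hij}
h_{ij}=\varphi_i-\varphi_j-g_j(x_i-x_j)-\frac\mu2(x_i-x_j)^2-\frac{\big(g_i-g_j-\mu(x_i-x_j)\big)^2}{2(L-\mu)}.
\end{equation}
We split each function value arbitrarily into \emph{shares}, $f_i=\sum_\ell\varphi_i(\ell)$. The interpolation theorem then reads as follows.

\begin{theorem}[\cite{THG}]\label{thm:interp}
Given finitely many triples $(\bx_i,\bg_i,f_i)$, there is $f\in\F_{\mu,L}(\R^n)$ with $f(\bx_i)=f_i$ and $\nabla f(\bx_i)=\bg_i$ for all $i$ if and only if $\sum_\ell h_{ij}(\ell)\ge0$ for all $i\ne j$.
\end{theorem}

Call $f$ \emph{interior} if $f\in\F_{\mu',L'}$ for some $\mu<\mu'<L'<L$. For such $f$, the inequality for $(i,j)$ is strict whenever $\bx_i\ne\bx_j$. Indeed, it holds with $L'$ in place of $L$, and $\bg_i-\bg_j\ne\mu(\bx_i-\bx_j)$ by $\mu'$-strong convexity. Conversely, if all inequalities are strict, they persist for nearby $(\mu',L')$, so the data come from an interior function.

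We always normalize $x_0=0$, $g_*=0$ and $\varphi_*=0$.

\paragraph{Coordinate-wise methods.}
There are no shared variables. Let $z=(\xi,\varphi)$, where
\[
\xi=(x_1,\dots,x_N,x_*,g_0,\dots,g_N),\qquad\varphi=(\varphi_0,\dots,\varphi_N),
\]
and let $Z$ be defined by $x_k=\psi_k(g_0,\dots,g_{k-1})$ for $k\in[N]$. The constraint functions are $R^2-x_*^2$, with $R>0$, and the $h_{ij}$ for distinct $i,j\in\{0,\dots,N,*\}$. Take $P=\varphi_N$ and $D=1$. By Theorem~\ref{thm:interp}, runs correspond exactly to executions of the method, so $t_*$ is the quantity \eqref{eq:worst}.

The main example is
\begin{equation}\label{eq:adam}
x_{k+1}=x_k-\frac{\eta_km_k}{\sqrt{v_k}+\varepsilon},\qquad m_k=\sum_{j\le k}\alpha_{kj}g_j,\qquad v_k=\sum_{j\le k}\beta_{kj}g_j^2,
\end{equation}
with $\eta_k,\varepsilon,\alpha_{kk},\beta_{kj}>0$ and $\alpha_{kj}\ge0$. It includes Adam, AdaGrad and RMSProp. Another example is sign descent with momentum, $x_{k+1}=x_k-\eta_k\sign(m_k)$.

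\paragraph{Line search methods.}
Let $\mu>0$ and $\delta\in[0,1)$. The noisy gradient method of \cite{TVT} takes a step $\bx_1=\gamma\bd$, where $\|\bd+\bg_0\|\le\delta\|\bg_0\|$. The shared variable is $\gamma$. For the Armijo rule with parameters $\epsilon,\eta$, let $\xi=(x_1,x_2,x_*,g_0,g_1,g_2,d)$, and define $Z$ by $x_1=\gamma d$ and $x_2=\eta\gamma d$. The constraint functions are the $h_{ij}$ and
\[
\delta^2g_0^2-(d+g_0)^2,\qquad\varphi_0-\varphi_1-\epsilon\gamma d^2,\qquad\varphi_2-\varphi_0+\epsilon\eta\gamma d^2.
\]
The Goldstein and Wolfe conditions are written in the same way.

Suppose that $\bg_0\ne0$. In the parameter ranges of \cite[Section~3]{TVT}, accepted steps are shown there to be bounded below by a positive constant. Since $f_1\le f_0$, strong convexity also gives $\gamma\le2/(\mu(1-\delta))$. We restrict $\gamma$ to this compact interval. With $P=\varphi_1$ and $D=\varphi_0$, the number $t_*$ is the exact one-step contraction factor.

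\subsection{Lifting Certificates of Any Degree}\label{sec:lifting}
Some restriction on the certificate is necessary. Let $\mu>0$ and $\kappa=L/\mu$. A gradient step with exact line search satisfies $\bg_0^\top\bg_1=0$ and
\[
\|\bg_1\|^2\le2L(f_1-f_*)\le2L(f_0-f_*)\le\kappa\|\bg_0\|^2.
\]
For $n=1$, the identity
\[
-g_1^4=g_1^2\cdot(\kappa g_0^2-g_1^2)-\kappa g_0g_1\cdot(g_0g_1)
\]
is a degree-2 certificate that $\sum_\ell g_1(\ell)^4\le0$. This conclusion is false for $n=2$. The difficulty is that the multipliers vary from one coordinate to another.

Accordingly, a \emph{univariate certificate} for $t$ will mean functions $\sigma_i(y)\ge0$ such that
\begin{equation}\label{eq:cert}
tD(y,z)-P(y,z)-\sum_{i=1}^m\sigma_i(y)h_i(y,z)\ge0\qquad\text{for all }(y,z)\in Z.
\end{equation}
The relations that define $Z$ may be used with arbitrary multipliers when proving \eqref{eq:cert}.

\begin{theorem}\label{thm:lifting}
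A rate that has a univariate certificate is valid. Conversely, suppose that there are no shared variables and that a strict run exists. If \eqref{eq:valid} holds for all strict runs, then $t$ has a univariate certificate with constant multipliers.
\end{theorem}

\begin{proof}
For the first claim, sum \eqref{eq:cert} over the coordinates of a run and use \eqref{eq:run}.

For the converse, let $C\subseteq\R^{m+1}$ be the set of finite nonnegative combinations of the vectors $(P-tD,h_1,\dots,h_m)(z)$, $z\in Z$. Suppose that some element of $C$ has all entries positive. We may perturb its coefficients to rationals and then clear denominators. Repeating each $z$ according to its integer coefficient gives a strict run that violates \eqref{eq:valid}.

Thus the convex cone $C$ misses the open positive orthant. By separation, there is a nonzero vector $(\sigma_0,\dots,\sigma_m)\ge0$ with $\sigma_0(P-tD)+\sum_i\sigma_ih_i\le0$ on $Z$. If $\sigma_0=0$, summing over a strict run gives a contradiction. Dividing by $\sigma_0$ gives \eqref{eq:cert}.
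\end{proof}

\subsection{Convergence of the Lifted Hierarchy}
The set $Z$ is unbounded, since a single coordinate can have size $\sqrt n$. We therefore rescale it before applying Theorem~\ref{thm:putinar}.

Write $V=(P,D,h_1,\dots,h_m)$. A \emph{compact model} is a basic set $K=\{(y,u):b_j(y,u)\ge0,\ j\in[r]\}$ with a polynomial map $\hat V=(\hat P,\hat D,\hat h_1,\dots,\hat h_m)$ such that:
\begin{enumerate}
\item[(M1)] for each $(y,z)\in Z$ there are $(y,u)\in K$ and $c\ge0$ with $V(y,z)=c\,\hat V(y,u)$;
\item[(M2)] for each $(y,u)\in K$, the vector $\hat V(y,u)$ is a limit of vectors $c\,V(y,z)$ with $c\ge0$ and $(y,z)\in Z$;
\item[(M3)] $\hat h_m=B\hat D-1$ on $K$, for a constant $B>0$.
\end{enumerate}
The $d$th level of the lifted hierarchy is
\begin{equation}\label{eq:sdp}
\begin{aligned}
t_d=\inf\ \ &t\\
\text{subject to}\ \ &t\hat D-\hat P=\sum_{i=1}^m\sigma_i(y)\hat h_i+\pi_0(y,u)+\sum_{j=1}^r\pi_j(y,u)b_j,\\
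&\sigma_i,\pi_j\text{ SOS polynomials, all terms of degree at most }2d.
\end{aligned}
\end{equation}
This is an SDP, and the dimension $n$ does not appear in it.

\begin{theorem}\label{thm:hierarchy}
For a separable problem with a compact model, $t_d\ge t_{d+1}\ge t_*$ for all $d$. Moreover, $t_d\to t_*$ in each of the following cases:
\begin{enumerate}
\item[(a)] there are no shared variables and a strict run exists;
\item[(b)] for every $y$, the set $\{V(y,z):(y,z)\in Z\}$ is closed and invariant under multiplication by nonnegative scalars.
\end{enumerate}
\end{theorem}

\begin{proof}
Monotonicity is immediate. By (M1), a feasible point of \eqref{eq:sdp} gives a univariate certificate, so $t_d\ge t_*$. Now fix $t>t_*$ and a valid rate $t'<t$. We show that $t$ is feasible for some $d$.

Let $Y$ be the projection of $K$ onto the shared variables, and fix $y\in Y$. Let $v=(v_P,v_D,v_1,\dots,v_m)$ be a convex combination of vectors $\hat V(y,u)$ with $(y,u)\in K$, and suppose that $v_1,\dots,v_m\ge0$. We claim that $v_P\le t'v_D$. In case (a), Theorem~\ref{thm:lifting} gives a certificate for $t'$. It is a homogeneous linear inequality in $V$, so by (M2) it holds for $\hat V$ and hence for $v$. In case (b), (M2) shows that $v$ is a finite sum of vectors $V(y,z)$, so $v$ comes from a run. This proves the claim. By (M3) we have $v_D\ge1/B$, and therefore $v_P-tv_D<0$.

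Thus the convex hull of the compact set
\[
\big\{(\hat P-t\hat D,\hat h_1,\dots,\hat h_m)(y,u):(y,u)\in K\big\}
\]
misses the closed nonnegative orthant. Strict separation gives $\sigma_0,\dots,\sigma_m\ge0$ such that $\sigma_0(\hat P-t\hat D)+\sum_i\sigma_i\hat h_i<0$ on the fiber of $K$ over $y$. The fiber is compact, so we may increase $\sigma_0$ slightly and then normalize it to 1. We obtain
\begin{equation}\label{eq:strict}
t\hat D-\hat P-\sum_i\sigma_i\hat h_i>0
\end{equation}
on this fiber.

The points of $K$ where \eqref{eq:strict} fails form a compact set whose projection does not contain $y$. Hence the same constants work over a neighborhood of $y$ in $Y$. Cover $Y$ by finitely many such neighborhoods and combine their constants with a continuous partition of unity. This gives continuous functions $\sigma_i(y)\ge0$ for which \eqref{eq:strict} holds on all of $K$.

Finally, approximate each $\sqrt{\sigma_i}$ uniformly on $Y$ by a polynomial. Since $K$ is compact, \eqref{eq:strict} still holds when the $\sigma_i$ are replaced by the squares of these polynomials. Theorem~\ref{thm:putinar} now gives a feasible point of \eqref{eq:sdp} for some $d$.
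\end{proof}

\begin{corollary}\label{cor:exact}
After adding redundant constraints, each of the following problems has a compact model for which $t_d\downarrow t_*$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:worst}, if the $\psi_k$ are semi-algebraic, $|\psi_k(g)|\le C(1+\|g\|)$ for some $C$, and a strict run exists. This includes \eqref{eq:adam} and sign descent with momentum.
\item[(ii)] The three line search problems of Section~\ref{sec:choices}.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) We have $\|\bg_k\|\le L\|\bx_k-\bx_*\|$ and $\|\bx_*\|^2\le nR^2$. By the growth condition and induction on $k$, there is $B$ such that $\sum_\ell(1+\|\xi_\ell\|^2)<Bn$ on every run. We add the constraint function $h_m=B-1-\|\xi\|^2$. Also
\[
0\le f_k-f_*\le\tfrac L2\|\bx_k-\bx_*\|^2\le L\sum_\ell\|\xi_\ell\|^2,
\]
so by redistributing the shares we may require $|\varphi_k|\le L\|\xi\|^2$ in $Z$. These changes affect neither $t_*$ nor the existence of a strict run.

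Put $\omega=(1+\|\xi\|^2)^{-1/2}$ and take the closure of $\{(\omega,\omega\xi,\omega^2\varphi):(\xi,\varphi)\in Z\}$. It is compact and semi-algebraic, so it is the projection of a basic set $K$. Each entry of $V$ is a linear form in $\varphi$ plus a polynomial of degree at most 2 in $\xi$. Hence $\omega^2V$ is a polynomial map $\hat V$ in the new variables. Properties (M1) and (M2) hold by construction, and $\hat h_m=B\omega^2-1=B\hat D-1$. Case (a) of Theorem~\ref{thm:hierarchy} applies.

The rules \eqref{eq:adam} and sign descent are semi-algebraic. They are bounded, because $|m_k|$ is at most a constant times $\sqrt{v_k}$. For a strict run, take $f(\bx)=\frac c2\|\bx-\bx_*\|^2$ with $\mu<c<L$ and $\bx_*=(M,0,\dots,0)$, where $M>\max_k\sup|\psi_k|$ and $nR^2>M^2$. The first coordinate of the gradient is always negative, so $x_0(1)<\dots<x_N(1)<M$. The function is interior and all points are distinct, so the run is strict.

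(ii) All the vectors involved have norm at most a constant times $\|\bx_*\|$, and $\|\bx_*\|^2\le2(f_0-f_*)/\mu$. We may therefore add $h_m=B\varphi_0-\|\xi\|^2$ for large $B$, and require $|\varphi_k|\le L\|\xi\|^2$ as before. Let $K$ be the part of $Z$ where $\|\xi\|=1$, and let $\hat V=V$. The scaling $(\xi,\varphi)\mapsto(c\xi,c^2\varphi)$ preserves $Z$ and multiplies $V$ by $c^2$, which gives (M1) and (M2). Property (M3) is clear. The set in case (b) consists of the nonnegative multiples of a compact set that, by (M3), avoids the origin. It is therefore closed.
\end{proof}

\section{Using Univariate Certificates to Obtain Optimal Methods}\label{sec:design}
We now ask how good a coordinate-wise method can be. We treat Euclidean geometry first and then $\ell_p$.

\subsection{Euclidean Geometry}
We allow relative noise of level $\delta\in[0,1)$. The method receives directions $\bd_k$ and computes
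\begin{equation}\label{eq:noisy}
\bx_0=0,\qquad x_k(\ell)=\psi_k\big(d_0(\ell),\dots,d_{k-1}(\ell)\big),\qquad\|\bd_k+\bg_k\|\le\delta\|\bg_k\|.
\end{equation}
Let the performance measure $\mathcal P$ be a nonnegative linear combination of the quantities
\[
f_k-f_*,\qquad\|\bx_k-\bx_*\|^2,\qquad\|\bg_k\|^2,\qquad0\le k\le N.
\]
Let the initial error $\mathcal E$ be such a combination with $k=0$ only.

\begin{theorem}\label{thm:linear}
Let $R>0$ and let $\psi_1,\dots,\psi_N$ be arbitrary real functions. Suppose that \eqref{eq:noisy} satisfies $\mathcal P\le tnR^2$ for all $n$, all $f\in\F_{\mu,L}(\R^n)$ with a minimizer and with $\mathcal E\le nR^2$, and all admissible directions. Then there are constants $c_{kj}$ such that the method
\[
\bx_k=\bx_0+\sum_{j<k}c_{kj}\bd_j,\qquad k\in[N],
\]
satisfies $\mathcal P\le t\,\mathcal E$ for all $n$, all $f\in\F_{\mu,L}(\R^n)$ with a minimizer, and all admissible directions. This bound has a degree-1 certificate.
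\end{theorem}

Theorem~\ref{thm:lifting} will turn the hypothesis into a game on one coordinate with a quadratic payoff. The next lemma shows that linear strategies suffice in such games. It is a finite-horizon counterpart of the principle that nonlinear feedback does not improve $H_\infty$ performance \cite{KP}.

\begin{lemma}\label{lem:game}
Let $Q$ be a quadratic form in $w_1,\dots,w_r$. Suppose that some of the variables are \emph{controlled}, each by a rule $w_i=\chi_i(w_1,\dots,w_{i-1})$, and that the others are free. Call a vector that obeys the rules a \emph{play}. If $Q$ is jointly concave in the controlled variables and bounded below on the plays, then there are linear rules for which $Q\ge0$ on all plays.
\end{lemma}

\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. Write $Q=aw_r^2+w_r\Lambda+Q'$, where the linear form $\Lambda$ and the quadratic form $Q'$ do not involve $w_r$. If $w_r$ is free, then $a\ge0$ by boundedness. If $w_r$ is controlled, then $a\le0$ by concavity. If $a=0$ and $\Lambda\equiv0$, we apply the induction hypothesis to $Q'$. Four cases remain. In the last two, $w_j$ denotes the last variable that occurs in $\Lambda$.

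\emph{$w_r$ is free and $a>0$.} The form $\min_{w_r}Q=Q'-\Lambda^2/(4a)$ is concave in the controlled variables and bounded below on the plays. The linear rules given by induction make it, and hence $Q$, nonnegative.

\emph{$w_r$ is controlled and $a<0$.} The form $\max_{w_r}Q$ is bounded below on the plays. It is concave in the other controlled variables, being a partial maximum of a concave function. Apply induction to it and add the rule $w_r=-\Lambda/(2a)$.

\emph{$w_r$ is free and $a=0$.} Then $\Lambda$ vanishes on every play, so $w_j$ is controlled. On every play, $w_j$ equals the linear function of earlier variables obtained by solving $\Lambda=0$. Substitute this function into $Q'$ and into the later rules. This preserves concavity and boundedness. Apply induction, and use the same linear function as the rule for $w_j$.

\emph{$w_r$ is controlled and $a=0$.} A semidefinite matrix with a zero diagonal entry has a zero row, so $\Lambda$ contains only free variables. Solve $\Lambda=0$ for $w_j$ and substitute the solution into $Q'$ and into the rules. Call the resulting form $Q''$. It is concave in the controlled variables. It is bounded below on the new plays, since these are old plays with $\Lambda=0$. Induction gives linear rules, not involving $w_j$, for which $Q''\ge0$. The form $Q'-Q''$ vanishes on the hyperplane $\Lambda=0$, so it equals $\Lambda\Lambda'$ for a linear form $\Lambda'$. The rule $w_r=-\Lambda'$ gives $Q=Q''\ge0$.
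\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Call an execution \emph{interior} if $f$ is interior, $\mathcal E<nR^2$, and for each $k$ either $\bd_k=-\bg_k$ or $\|\bd_k+\bg_k\|<\delta\|\bg_k\|$. We assume the hypothesis only for interior executions and argue by induction on $N$. Two interior executions can be placed side by side, on the function $f^1(\bx^1)+f^2(\bx^2)$, and the result is interior.

\emph{Step 1: an interior execution with distinct points.}
Suppose that, for some $i<j$, we have $\bx_i=\bx_j$ in all interior executions. Delete step $j$, use $\bd_i$ in place of $\bd_j$ in the later rules, and replace the index $j$ by $i$ in $\mathcal P$. Every interior execution of the shorter method is one of the original method with step $j$ omitted. Induction gives a linear method with $N-1$ steps, and we repeat its $i$th iterate as step $j$. So we may assume that any two iterates differ in some interior execution.

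We show by induction on $k$ that $\bx_k\ne\bx_*$ in some interior execution. For $k=0$, take a quadratic whose minimizer is small and nonzero. For $k\ge1$, placing executions side by side gives one in which $\bx_0,\dots,\bx_{k-1},\bx_*$ are distinct. If $\bx_k=\bx_*$ there, move $\bx_*$ slightly, keeping $f_*$ and the data at $\bx_0,\dots,\bx_{k-1}$. The interpolation inequalities among these points remain strict, as does $\mathcal E<nR^2$. The new data therefore come from an interior function. Using the same $\bd_0,\dots,\bd_{k-1}$, and exact gradients afterwards, we get an interior execution with $\bx_k\ne\bx_*$.

Placing all these executions side by side gives an interior execution in which $\bx_0,\dots,\bx_N,\bx_*$ are distinct. In particular, every $\bg_k$ is nonzero.

\emph{Step 2: a certificate.}
Let $P(z)$ and $E(z)$ be the contributions of one coordinate to $\mathcal P$ and $\mathcal E$, and take $D=1$. The constraint functions are $R^2-E$, the $h_{ij}$, and
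\[
\nu_k=\delta^2g_k^2-(d_k+g_k)^2.
\]
If $\delta=0$, we omit the $\nu_k$ and set $d_k=-g_k$. Step 1 gives a strict run, and every strict run is an interior execution. By Theorem~\ref{thm:lifting}, applied to the rate $tR^2$, there are $\tau,\sigma_{ij},\rho_k\ge0$ with
\begin{equation}\label{eq:Q}
Q:=\tau E-P-\sum_{i\ne j}\sigma_{ij}h_{ij}-\sum_k\rho_k\nu_k\ \ge\ (\tau-t)R^2\qquad\text{on }Z.
\end{equation}
The shares are unrestricted and enter linearly, so $Q$ does not depend on them. Thus $Q$ is a quadratic form in the other variables.

\emph{Step 3: concavity.}
Change variables to $\tilde g_i=g_i-\mu x_i$ and $\tilde d_k=d_k+\mu x_k$, so that $\tilde g_*=-\mu x_*$. We may evaluate $Q$ at $\varphi_i=\frac\mu2(x_i^2-x_*^2)$. Then
\[
h_{ij}=-\tilde g_j(x_i-x_j)-\frac{(\tilde g_i-\tilde g_j)^2}{2(L-\mu)},\qquad\nu_k=\delta^2(\tilde g_k+\mu x_k)^2-(\tilde d_k+\tilde g_k)^2.
\]
As functions of $(x_1,\dots,x_N)$, the $h_{ij}$ are affine, $P$ and the $\nu_k$ are convex, and $E$ is constant. Hence $Q$ is concave in $(x_1,\dots,x_N)$. In particular, $Q\le0$ when all other variables vanish, and \eqref{eq:Q} gives $\tau\le t$.

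\emph{Step 4: the linear method.}
Order the variables as
\[
\tilde d_0,\ x_1,\ \tilde d_1,\ \dots,\ x_N,\ \tilde d_N,\ \tilde g_0,\dots,\tilde g_N,\ x_*,
\]
leaving out the $\tilde g_k=-\tilde d_k$ if $\delta=0$. The rules $\psi_k$ control the $x_k$, and the other variables are free. By \eqref{eq:Q} and Lemma~\ref{lem:game}, there are linear rules for which $Q\ge0$. Substituting recursively, we can write them as $x_k=\sum_{j<k}c_{kj}d_j$. Under these rules $Q$ is a positive semidefinite quadratic form, so the definition of $Q$ in \eqref{eq:Q} is a degree-1 certificate. Summing over the coordinates gives $\mathcal P\le\tau\mathcal E\le t\,\mathcal E$.
\end{proof}

The theorem also holds when $\psi_k$ acts on blocks of a fixed size $b$, as in methods that normalize or precondition each block separately. Step 1 is unchanged, and Step 2 shows that the sum of $Q$ over one block is at least $b(\tau-t)R^2$. Set the free variables to zero in all coordinates of the block except the first. By concavity these coordinates contribute at most zero, so the first coordinate satisfies $Q\ge b(\tau-t)R^2$ under a scalar rule. The rest of the proof applies as written.

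\subsection{The Geometry of $\ell_p$}
Fix $1<p<\infty$, and let $q=p/(p-1)$ and $J(u)=\sign(u)|u|^{q-1}$. We consider convex functions on $\R^n$ that are $G$-Lipschitz for $\|\cdot\|_p$ and have a minimizer with $\|\bx_*\|_p\le R$. An oracle call returns a function value and a subgradient. By rescaling we assume $G=R=1$. The conditions $\|\bg_k\|_q\le1$ and $\|\bx_*\|_p\le1$ are not functions of the Gram matrix when $p\ne2$, but they are sums over coordinates.

All random variables $X,Y$ below take finitely many values, and $\|X\|_p=(\E|X|^p)^{1/p}$. For $s\ge1$, define
\begin{equation}\label{eq:T}
T(s)=\inf\big\{\|X\|_p:\ \E X\ge s,\ \ \E XY\ge1,\ \ \|Y\|_q\le1,\ \ \E Y=0\big\},
\end{equation}
where the infimum is over pairs $(X,Y)$. Put $s_0=1$ and $s_k=T(s_{k-1})$. For $p=2$ we have $T(s)=\sqrt{s^2+1}$ and $s_N=\sqrt{N+1}$. For $p\ge2$, let
\[
c_p=\inf_{u\ne0}\frac{|1+u|^p-1-pu}{|u|^p}.
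\]
The ratio is positive and continuous, and it stays away from zero as $u\to0$ and $|u|\to\infty$. Hence $c_p>0$. For example, $c_4=1/3$.

\begin{lemma}\label{lem:growth}
We have $T(s)>s$. As $N\to\infty$, $s_N\sim\sqrt{(p-1)N}$ if $p\le2$, and $s_N\sim(c_pN)^{1/p}$ if $p\ge2$.
\end{lemma}

\begin{proof}
Every feasible pair satisfies $\|X-\E X\|_p\ge\E[(X-\E X)Y]\ge1$.

Let $p\le2$. The inequality $\|X\|_p^2\ge(\E X)^2+(p-1)\|X-\E X\|_p^2$ of Ricard and Xu \cite{RX} gives $T(s)^2\ge s^2+p-1$. Taking a uniform random sign $Y$ and $X=s+Y$ gives $T(s)^2\le s^2+p-1+O(s^{-2})$. Hence $s_k\to\infty$ and $s_k^2-s_{k-1}^2\to p-1$.

Let $p\ge2$. Applying the definition of $c_p$ to $u=X/\E X-1$ and taking expectations gives $T(s)^p\ge s^p+c_p$. For the reverse bound, fix $u\ne0$ and $\beta>1$, and let $s$ be large. Let $W$ be a centered Bernoulli variable with parameter $\theta=\beta(s|u|)^{-p}$. Put $X=s(1+uW)$ and $Y=\sign(u)W/\|W\|_q$. As $s\to\infty$ we have $\E XY\to\beta^{1/p}>1$, so the pair is feasible, and
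\[
\E|X|^p=s^p\big[1+\theta(|1+u|^p-1-pu)+O(\theta^2)\big].
\]
Since $u$ and $\beta$ are arbitrary, $s_k^p-s_{k-1}^p\to c_p$.
\end{proof}

The constraints in \eqref{eq:T} are linear in the law of $(X,Y)$. As in Theorem~\ref{thm:lifting}, duality therefore yields a pointwise inequality.

\begin{lemma}\label{lem:step}
For every $s\ge1$ there are $a,b>0$, $A\in[0,1]$ and $C\in\R$ such that $as+b=T(s)$ and
\begin{equation}\label{eq:step}
|aS+bg|^q\le A|S|^q+(1-A)|g|^q+C\,J(S)\,g\qquad\text{for all }S,g\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Let $r=T(s)$ and
\[
v(u)=\inf\big\{\E|X|^p:\ \E X\ge u_1,\ \E XY\ge u_2,\ \E|Y|^q\le u_3,\ \E Y=u_4\big\}.
\]
The function $v$ is nonnegative, and it is convex because laws can be mixed. It is finite near $(s,1,1,0)$: take $Y=u_4+\zeta/2$ and $X=M(1+\zeta)$, with $\zeta$ a uniform random sign and $M$ large. Hence $v$ has a subgradient at that point, where its value is $r^p$.

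Constant random variables show that $|x|^p\ge v(x,xy,|y|^q,y)$. Dividing the subgradient inequality by $pr^{p-1}$, we obtain constants with
\[
\frac{|x|^p}{pr^{p-1}}\ge\frac rp+a(x-s)+b(xy-1)-\beta(|y|^q-1)-cy\qquad\text{for all }x,y\in\R.
\]
Here $a,b,\beta\ge0$, by the monotonicity of $v$ in $u_1,u_2,u_3$. The choice $x=rJ(a+by)$ gives
\[
\frac rq|a+by|^q\le as+b-\frac rp+\beta(|y|^q-1)+cy.
\]
Put $\rho=(as+b)/r$. The last inequality has the form $|a+by|^q\le A+B|y|^q+Cy$, with $B\ge0$ and $A+B=q\rho-(q-1)$. Taking $y=0$ shows that $A\ge0$. Hence $\rho>0$, and $A+B\le\rho^q$ by Bernoulli's inequality.

Divide $a,b$ by $\rho$ and $A,B,C$ by $\rho^q$, and then increase $B$ to $1-A$. Now $as+b=r$. Setting $y=g/S$ and multiplying by $|S|^q$ gives \eqref{eq:step} for $S\ne0$, and by continuity for $S=0$. The cases $g=0$ and $S=0$ show that $a,b\le1$. Since $as+b=r>s\ge1$, both $a$ and $b$ are positive.
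\end{proof}

For $k\in[N]$, let $a_k,b_k,A_k,C_k$ be given by Lemma~\ref{lem:step} with $s=s_{k-1}$. Let $b_0=1$ and $a_0=A_0=C_0=0$. Put
\[
\lambda_k=b_k\prod_{j=k+1}^Na_j>0,\qquad w_k=\prod_{j=k+1}^NA_j,
\]
so that $w_{-1}=0$ and $w_N=1$. Our method is a form of dual averaging \cite{NY,Nesterov} with these weights. In each coordinate, starting from $S_{-1}=0$, it computes
\begin{equation}\label{eq:optimal}
x_k=-\frac{w_kC_k}{q\lambda_k}\,J(S_{k-1}),\qquad S_k=a_kS_{k-1}+b_kg_k,
\end{equation}
where $\bg_k$ is a subgradient at $\bx_k$. It returns $\hat\bx=s_N^{-1}\sum_{k=0}^N\lambda_k\bx_k$. Since $\bg_N$ is not needed, it makes $N$ oracle calls.

\begin{theorem}\label{thm:lp}
Let $1<p<\infty$ and $N\ge0$. In every dimension, the method \eqref{eq:optimal} satisfies
\[
f(\hat\bx)-f_*\le\frac{GR}{s_N}.
\]
Conversely, for every $\varepsilon>0$ and all sufficiently large $n$, every deterministic or randomized algorithm that makes $N$ oracle calls has worst-case expected error at least $GR/s_N-\varepsilon$.
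\end{theorem}

\begin{proof}
\emph{Upper bound.} We have $S_N=\sum_k\lambda_kg_k$. Since $a_ks_{k-1}+b_k=s_k$, we also have $\sum_k\lambda_k=s_N$. In one coordinate, define
\begin{align*}
U_k&=A_k|S_{k-1}|^q+(1-A_k)|g_k|^q+C_kJ(S_{k-1})g_k-|S_k|^q,\\
U_*&=\tfrac1q|S_N|^q+S_Nx_*+\tfrac1p|x_*|^p.
\end{align*}
Here $U_0=0$, the other $U_k$ are nonnegative by \eqref{eq:step}, and $U_*\ge0$ by Young's inequality. Since $w_{k-1}=A_kw_k$, the terms $|S_k|^q$ telescope, and
\begin{equation}\label{eq:lpcert}
\frac{|x_*|^p}{p}+\sum_{k=0}^N\frac{w_k-w_{k-1}}{q}|g_k|^q-\sum_{k=0}^N\lambda_kg_k(x_k-x_*)=U_*+\frac1q\sum_{k=0}^Nw_kU_k\ge0.
\end{equation}
The numbers $w_k-w_{k-1}$ are nonnegative and sum to 1. Summing \eqref{eq:lpcert} over the coordinates and using convexity gives
\[
s_N\big(f(\hat\bx)-f_*\big)\le\sum_k\lambda_k\bg_k^\top(\bx_k-\bx_*)\le\frac1p+\frac1q=1.
\]

\emph{Lower bound, one coordinate.} We construct $X,Y_0,\dots,Y_k$, with $\|X\|_p$ at most $s_k$ times a factor arbitrarily close to 1, such that
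\begin{equation}\label{eq:mart}
\|Y_j\|_q\le1,\qquad\E XY_j\ge1,\qquad\E[Y_j\mid Y_0,\dots,Y_{j-1}]=0,\qquad0\le j\le k.
\end{equation}
For $k=0$, let $X=Y_0$ be a uniform random sign. Suppose that the construction for $k-1$ has $r=\|X\|_p\le\theta s_{k-1}$, where $\theta>1$. Take an independent pair $(X',Y')$ that is feasible for $T(s_{k-1})$ and has $\|X'\|_p\le\theta s_k$. Put
\[
X^+=\theta XX'/r,\qquad Y_k=\sign(X)\,|X/r|^{p-1}\,Y'.
\]
By independence, $\|X^+\|_p\le\theta^2s_k$ and $\|Y_k\|_q=\|Y'\|_q\le1$, and $Y_k$ has conditional mean zero. Moreover, $\E X^+Y_k=\theta\,\E X'Y'\ge1$. For $j<k$ we have $\E X^+Y_j=(\theta\,\E X'/r)\,\E XY_j\ge1$. So $X^+$ satisfies \eqref{eq:mart}.

Fix $0<\Delta<1/s_N$. Rescaling the variables for $k=N$, we may assume that $\|X\|_p<1$, $\|Y_j\|_q<1$ and $\E XY_j>\Delta$ for all $j$.

\emph{Lower bound, many coordinates.} We use these variables in the classical maximum of shifted linear functions \cite{NY}, with the usual argument for randomized algorithms (see, e.g., \cite{DG}). Let the vectors $(x_*(\ell),g_0(\ell),\dots,g_N(\ell))$, $\ell\in[n]$, be independent copies of
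\[
(-n^{-1/p}X,\ n^{-1/q}Y_0,\ \dots,\ n^{-1/q}Y_N).
\]
For $0<\tau<\Delta/(3N+1)$, define
\[
f^k(\bx)=\max\Big\{-\Delta,\ \ \|\bx\|_p-2,\ \ \max_{0\le j\le k}\big(\bg_j^\top\bx-3j\tau\big)\Big\},\qquad f=f^N.
\]
The oracle returns the gradient of the first active piece. By the law of large numbers, with probability tending to 1 we have $\|\bx_*\|_p\le1$, $\|\bg_j\|_q\le1$ and $\bg_j^\top\bx_*\le-\Delta$ for all $j$. On this event $f$ is 1-Lipschitz, and $\bx_*$ is a minimizer with value $-\Delta$.

Call $\bx$ \emph{$k$-uninformed} if $|\bg_j^\top\bx|\le\frac\tau4\|\bx\|_p$ for all $j\ge k$. Consider such a point and an index $j>k$. If $\|\bx\|_p\le4$, then piece $j$ is at most $-(3k+2)\tau$, whereas piece $k$ is at least $-(3k+1)\tau$. If $\|\bx\|_p>4$, then piece $j$ is at most $\|\bx\|_p/4<\|\bx\|_p-2$. In both cases the oracles of $f$ and $f^k$ agree at $\bx$, and $f(\bx)\ge-(3k+1)\tau$.

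Take any algorithm, and answer its query $\bx_k$ with the oracle of $f^k$, for $0\le k<N$. Let $\bx_N$ be its output. Then $\bx_k$ depends only on the random seed and on $\bg_0,\dots,\bg_{k-1}$. Conditionally on these, for $j\ge k$, the coordinates of $\bg_j$ are independent, have mean zero by \eqref{eq:mart}, and are bounded by $Mn^{-1/q}$ for a constant $M$. The conditional second moment of $\bg_j^\top\bx_k$ is therefore at most
\[
M^2n^{-2/q}\|\bx_k\|_2^2\le M^2n^{-\min\{1,\,2/q\}}\|\bx_k\|_p^2.
\]
By Chebyshev's inequality, every $\bx_k$ is $k$-uninformed with probability $1-o(1)$, uniformly over algorithms. In that case the simulated execution is the true execution on $f$, and $f(\bx_N)\ge-(3N+1)\tau$.

Conditioning on the event that $f$ is admissible gives a distribution of instances with expected error at least $(1-o(1))(\Delta-(3N+1)\tau)$. Taking $\Delta$ close to $1/s_N$ and $\tau$ small completes the proof.
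\end{proof}

If $q$ is an even integer, substitute $x_*=u^{q-1}$. Then $U_k$ is a nonnegative binary form of degree $q$ in $(S_{k-1},g_k)$, and $U_*$ is one in $(S_N,u)$. Nonnegative binary forms are SOS, so \eqref{eq:lpcert} is a certificate of degree $q/2$ for every $N$. For instance, a degree-2 certificate proves the optimal bound in $\ell_{4/3}$.

By Lemma~\ref{lem:growth}, the minimax error is asymptotic to $GR/\sqrt{(p-1)N}$ for $p\le2$, and to $GR/(c_pN)^{1/p}$ for $p\ge2$. For $p=2$, Theorem~\ref{thm:lp} recovers the value $GR/\sqrt{N+1}$ of \cite{DT16}.

\section{Conclusions and Future Work}\label{sec:conc}
For the problems of Corollary~\ref{cor:exact}, SOS certificates on a single coordinate determine the exact worst case over all dimensions. In Euclidean geometry, the converse to lifting shows that every dimension-free guarantee covered by Theorem~\ref{thm:linear} is already available from a linear method with a degree-1 proof. In $\ell_p$, a nonlinear coordinate-wise method is exactly optimal in high dimension among all first-order algorithms for Lipschitz convex functions.

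These results have limitations. The horizon $N$ is fixed, we give no rate for the convergence of $t_d$, and the programs \eqref{eq:sdp} grow quickly with $N$ and $d$. For methods that combine shared variables with nonhomogeneous rules, the hierarchy gives valid bounds whenever a compact model exists, but we have not shown that it is exact.

It would be interesting to extend Theorem~\ref{thm:linear} to stochastic gradients, where one function must be consistent with all realizations of the noise. Another open question is the exact complexity of smooth convex minimization in $\ell_p$, for which we know no exact interpolation conditions.

\end{document}
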